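\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\maj}{\mathrm{maj}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Scheduling over Scenarios when Each Job Is in Few Scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the problem of fixing one assignment of jobs to identical machines so that the largest makespan over a given list of scenarios is small. A scenario is a subset of the jobs. We ask how the approximability depends on the number of scenarios that a job may belong to. If this number is at most two, we determine the best polynomial-time ratio, assuming P$\neq$NP: it is $3/2$ on two machines and $2$ on any larger number of machines. The two-machine algorithm works by finding even directed cycles. On two machines we also prove that every ratio below $5/3$ is NP-hard to achieve if a job may be in three scenarios, and that every constant ratio below the trivial $2$ is NP-hard to achieve if a job may be in five.
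\end{abstract}

\section{Introduction}

We study makespan minimization \emph{over scenarios}, a model due to Feuerstein et al.~\cite{FeuersteinEA}. The input lists several subsets of a set of jobs. One of these scenarios will occur, but every job has to be given a machine before it is known which. The cost of an assignment is its makespan in the worst scenario. Scenarios interact only through the jobs they share, so it is natural to ask how much sharing is needed to make the problem hard. We call the number of scenarios that contain a job its \emph{frequency}, and we ask for the best approximation ratio when all frequencies are small.

For example, take two machines, jobs $1$ and $2$ of length $2$, jobs $3$ and $4$ of length $1$, and the scenarios $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$. Every job has frequency two, and every scenario on its own can be finished by time $2$. To do so in all three, we would have to separate jobs $1$ and $2$ and keep job $3$ away from both. The optimum is therefore $3$.

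The restrictions studied in~\cite{FeuersteinEA} concern the processing times, the number of scenarios, and the number of jobs in a scenario. A constant number of scenarios allows a PTAS, through {\sc Vector Scheduling}~\cite{ChekuriKhanna}. On two machines, scenarios of two jobs allow an exact algorithm. In general every assignment to two machines is $2$-approximate, and by a theorem of Austrin, Guruswami and H{\aa}stad~\cite{AGH} no better constant is possible unless P$=$NP, even for unit jobs. Later papers treat total completion time~\cite{BosmanEA} and the online problem~\cite{Ergen}. We know of no work that determines the approximability in terms of the frequency.

Frequency two has a meaning of its own. The scenarios are then the vertices of a multigraph, the jobs are its edges, and the machines are colors. We must color the edges so that no vertex sees much weight of one color. This is the situation of a network in which every link is given one of $m$ channels and loads that channel at both of its ends. For \emph{bipartite} graphs it is the problem of routing with minimum congestion in a Clos network. There, an algorithm of Melen and Turner~\cite{MelenTurner} has ratio $2$, and Ferreira et al.~\cite{FerreiraEA} obtain ratio $9/5$, together with a hardness bound of $3/2$ by a reduction from $3$-edge-coloring. Both algorithms depend on bipartiteness. The companion problem, in which the load is bounded and the number of colors is minimized, has been studied for bipartite graphs~\cite{CorreaGoemans,FeigeSingh} and for general multigraphs~\cite{GajjalaKhan}.

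We now define the problem formally. There is a set $J$ of jobs, where job $j$ has a positive rational processing time, or length, $p_j$. There is also a list ${\cal S}$ of subsets of $J$ that covers $J$. We write $p(X)=\sum_{j\in X}p_j$.
\begin{itemize}
\item {\bf MM$m$} Partition $J$ into $A_1,\dots,A_m$ so as to minimize $\max_{S\in{\cal S}}\max_i p(A_i\cap S)$.
\end{itemize}
We call this value the makespan of the assignment and denote its minimum by $\OPT$. An instance has \emph{frequency $\Delta$} if every job is in at most $\Delta$ scenarios. For $\Delta=1$ the scenarios can be treated separately, and there is a PTAS~\cite{HochbaumShmoys}. We consider the following cases:
\begin{enumerate}
\item $\Delta=2$ and $m=2$;
\item $\Delta=2$ and $m\ge3$;
\item $\Delta\ge3$ and $m=2$.
\end{enumerate}

In Section~\ref{sec:two}, we give a $3/2$-approximation for the first case and show that a smaller ratio is NP-hard to achieve. The algorithm allows arbitrary processing times and scenarios of any size.

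In Section~\ref{sec:many}, we give a $2$-approximation for the second case. It improves on the ratio $3$ of list scheduling, and it matches the lower bound that follows from the hardness of edge coloring.

In Section~\ref{sec:higher}, we prove hardness bounds of $5/3$ for $\Delta=3$ and of $2-\varepsilon$, for every $\varepsilon>0$, for $\Delta=5$. So on two machines, frequency five is as hard to approximate as the unrestricted problem. This cannot be shown with unit jobs, for which the frequency has to grow as $\varepsilon$ shrinks. For $\Delta=3$ and $\Delta=4$ we do not determine the best ratio. We return to this in the last section.

\section{Frequency Two on Two Machines}
\label{sec:two}

We begin with the lower bound. Its proof, a short reduction from {\sc Set Splitting}, is in the appendix.

\begin{theorem}\label{thm:hard2}
It is NP-hard to approximate MM2 with frequency two within a ratio smaller than $3/2$, even if all lengths are $1$ or $2$ and all scenarios have at most three jobs.
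\end{theorem}

An algorithm that matches this bound cannot be analyzed against the optima of the individual scenarios. Indeed, an odd cycle of unit jobs has $\OPT=2$, while each of its scenarios has optimum $1$. We will instead collect sets of jobs that are too long to share a machine, and $2$-color the hypergraph that they form. A coloring is \emph{proper} if no edge is monochromatic. Finding one is NP-hard in general, but our hypergraph will have distinct representatives for its edges.

The next lemma is in essence known. The link with even cycles is due to Seymour~\cite{Seymour}, and its algorithmic use appears in Kullmann~\cite{Kullmann}. We include the proof because we need a precolored version. It relies on the theorem of Robertson, Seymour and Thomas~\cite{RST} and McCuaig~\cite{McCuaig} that one can decide in polynomial time whether a digraph has a directed cycle of even length. Such a cycle can then also be found, by deleting arcs for as long as the answer remains yes.

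\begin{lemma}\label{lem:sdr}
Let $H$ be a hypergraph in which every edge has been given one of its vertices as a representative, and different edges have different representatives. Let the vertices that are not representatives be $2$-colored arbitrarily. In polynomial time we can either extend this coloring to a proper $2$-coloring of $H$, or conclude that $H$ has no proper $2$-coloring at all.
\end{lemma}
\begin{proof}
Draw an arc from each representative to every other vertex of its edge. A coloring is proper if and only if every representative has an out-neighbor of the opposite color.

Consider a strong component that no arc leaves. Either it is a single precolored vertex, or it consists of representatives. In the second case, suppose that $H$ has a proper $2$-coloring. Then we can walk inside the component forever, changing color at every step, so the component contains an even directed cycle. We search each such component for an even directed cycle. If one of the searches fails, $H$ has no proper $2$-coloring.

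Otherwise we color the cycles that were found alternately. Now every vertex has a directed path to a colored vertex. We treat the uncolored vertices in order of their distance to the colored ones, and give each the color opposite to that of an out-neighbor at smaller distance.
\end{proof}

\begin{theorem}\label{thm:alg2}
There is a polynomial-time $3/2$-approximation algorithm for MM2 with frequency two.
\end{theorem}
\begin{proof}
We give a procedure that, for a target $T$, either finds an assignment of makespan at most $3T/2$ or concludes that $\OPT>T$. After scaling the lengths to integers, binary search over integer targets then proves the theorem. To describe the procedure, we rescale so that $T=1$. We may assume that $p_j\le1$ for all jobs and $p(S)\le2$ for all scenarios, since otherwise $\OPT>1$.

We name the machines $+1$ and $-1$, so that an assignment is a vector $x\in\{\pm1\}^J$. The \emph{imbalance} of a set $X$ of jobs is $\sum_{j\in X}p_jx_j$.

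\smallskip\noindent{\em Pairs.}
Add a private dummy job of length $0$ to each scenario with an odd number of jobs. List the jobs of a scenario $S$ as $j_1,j_2,\dots$ in order of non-increasing length, and form the \emph{pairs} $P_i=\{j_{2i-1},j_{2i}\}$. (Grouping by sorted order is also the first step in~\cite{MelenTurner}.) Call $j_1$ the \emph{leader} of $S$, and let
\[
b(S)=\begin{cases}1&\text{if } p(P_1)\le1,\\ 1-p_{j_1}&\text{if } p(P_1)>1.\end{cases}
\]
A pair $P$ of $S$ is \emph{light} if $p(P)\le b(S)$, and \emph{heavy} otherwise. Thus either all pairs of $S$ are light and $b(S)=1$, or $P_1$ is heavy and $p_{j_1}>1/2$. For a heavy pair $P$ of $S$, let $\hat P=P\cup\{j_1\}$. Then $p(\hat P)>1$, so every assignment of makespan at most $1$ uses both machines for $\hat P$.

We will construct an assignment with the following properties.
\begin{itemize}
\item[(i)] In each scenario $S$, the union of the light pairs has imbalance in $[-b(S),b(S)]$.
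\item[(ii)] For each heavy pair $P$, both machines are used for $\hat P$.
\end{itemize}

Let us check that this suffices. If all pairs of $S$ are light, the two loads differ by at most $1$ and sum to at most $2$, so both are at most $3/2$. Otherwise, assume by symmetry that the leader is on machine $+1$. Machine $-1$ has load at most $2-p_{j_1}<3/2$. By (ii), no heavy pair of $S$ lies entirely on machine $+1$. The heavy pairs therefore have total imbalance at most $\sum_i(p_{j_{2i-1}}-p_{j_{2i}})\le p_{j_1}$. By (i), the light pairs add at most $1-p_{j_1}$. So $S$ has imbalance at most $1$, and machine $+1$ also has load at most $3/2$.

To construct the assignment, form a multigraph with a vertex for every pair of every scenario. Each job is an edge between the two pairs that contain it. If a job lies in only one pair, its other end is a new leaf. The components of this graph are paths and cycles. Say that a pair is \emph{split} if its jobs are on different machines. Given a component and one \emph{exceptional} pair in it, we can assign the jobs of the component so that all its other pairs are split. This remains true if we \emph{reverse} the component, that is, move each of its jobs to the other machine.

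\smallskip\noindent{\em Phase 1.}
We go through the scenarios in any order. On reaching $S$, we assign one by one all components that contain a light pair of $S$ and are still unassigned. In each of them, the exceptional pair is the light pair of $S$ with the largest index.

We claim that the components can be reversed so that (i) holds for $S$. The light pairs of $S$ that were assigned before we reached $S$ are split, since all earlier exceptional pairs belong to other scenarios. If their jobs have lengths $q_1\ge q_2\ge\cdots$, their total imbalance is at most $(q_1-q_2)+(q_3-q_4)+\cdots\le q_1\le b(S)$ in absolute value. Now take a new component, and let $q_1\ge\dots\ge q_{2s}$ be the lengths in the light pairs of $S$ that it contains. The total imbalance of these pairs is, in absolute value, at most
\[
\sum_{i=1}^{s-1}(q_{2i-1}-q_{2i})+(q_{2s-1}+q_{2s})\;\le\; q_1+q_{2s}\;\le\; q_1+q_2\;\le\; b(S).
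\]
We reverse the component if this imbalance has the same sign as the total so far. The total then stays in $[-b(S),b(S)]$, which proves the claim.

After Phase 1, property (i) holds for all scenarios. Every heavy pair in an assigned component is split, and so satisfies (ii).

\smallskip\noindent{\em Phase 2.}
All pairs in the remaining components are heavy. Let $H$ be the hypergraph on the jobs that has an edge $\hat P$ for each such pair $P$. Orient each remaining component as a directed path or cycle, and let the job that leaves $P$ represent $\hat P$. The representatives are distinct, and none of them has been assigned. Assign all other unassigned jobs arbitrarily, and apply Lemma~\ref{lem:sdr}. Either we complete the assignment so that (ii) holds, or $H$ has no proper $2$-coloring, in which case $\OPT>1$.
\end{proof}

The proof never compares lengths across scenarios. It therefore remains valid if a job has different lengths in its two scenarios, that is, for {\sc Vector Scheduling} on two machines with at most two nonzero coordinates per vector.

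\section{Frequency Two on More Machines}
\label{sec:many}

For every $m\ge3$ it is NP-complete to decide whether a graph has a proper edge coloring with $m$ colors~\cite{Holyer,LevenGalil}. With unit jobs as edges, this is the question whether $\OPT=1$. Hence no ratio below $2$ is possible for MM$m$ with frequency two, unless P$=$NP.

Let $L=\max\{\max_jp_j,\ \max_Sp(S)/m\}$, which is a lower bound on $\OPT$. If we place each job on the machine for which the sum of the loads in its two scenarios is least, we get makespan at most $3L$. To reach $2L$ we first place the long jobs by edge coloring, and only then proceed greedily. This two-phase scheme comes from work on bipartite graphs~\cite{CorreaGoemans,FeigeSingh,FerreiraEA}. In a general graph the first phase has to allow two edges of each color at a vertex. The point of the proof is that the second phase then just succeeds.

\begin{theorem}\label{thm:algm}
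For MM$m$ with frequency two, with $m$ part of the input, an assignment of makespan at most $2L$ can be found in polynomial time.
\end{theorem}
\begin{proof}
We may assume that $m\le|J|$ and $L=1$. By adding one-job scenarios we may also assume that every job is in exactly two scenarios, so that the instance is a multigraph. Scan the jobs in order of non-increasing length. Put a job into a set $F$ if each of its two scenarios contains fewer than $2m$ jobs of $F$ at that moment.

We assign $F$ by Petersen's classical argument. Using Euler tours, orient $F$ so that all in-degrees and out-degrees are at most $m$. Split each vertex into one copy for its entering edges and one for its leaving edges. By K\H{o}nig's theorem, the resulting bipartite graph has a proper edge coloring with $m$ colors. Each machine thus gets at most two jobs of $F$ in each scenario, and all loads are at most $2$.

We add the other jobs one at a time, keeping all loads at most $2$. Consider such a job, of length $p$, with scenarios $S$ and $S'$. Since the job is not in $F$, one of these scenarios, say $S$, contains $2m$ jobs of $F$ of length at least $p$. It follows that every machine has load at least $2p$ in $S$. It also follows that $(2m+1)p\le m$, so $p<1/2$.

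Let $\beta$ and $\beta'$ be the fractions of the machines whose current load exceeds $2-p$ in $S$ and in $S'$, respectively. In both scenarios the current average load is less than $1$, so
\[
\beta(2-p)+(1-\beta)\,2p<1\qquad\text{and}\qquad\beta'(2-p)<1 .
\]
Since $(1-2p)(2-p)=2-5p+2p^2\le 2-5p+3p^2=(1-p)(2-3p)$, we obtain
\[
\beta+\beta'<\frac{1-2p}{2-3p}+\frac1{2-p}\le\frac{1-p}{2-p}+\frac1{2-p}=1 .
\]
Hence some machine has room for the job in both scenarios.
\end{proof}

The first phase cannot be replaced by sorting alone. Consider the rule that takes the jobs by non-increasing length and minimizes the larger of the two loads, with ties broken adversarially. Divide $m=4$ machines into two groups of two. Say that a scenario has \emph{level $i$} on a group if both machines of the group hold one job of each length $1,\frac12,\dots,\frac1i$, and the other two machines are empty. Level $1$ arises from two private jobs. A scenario moves from level $i-1$ to level $i$ by sharing a job of length $1/i$ with each of two fresh scenarios that have level $i-1$ on the other group. A last job of length $1/3$, shared by two scenarios that have level $3$ on different groups, creates load $13/6$. Yet $\OPT=1$, because each scenario can be finished by time $1$ and the graph is a tree.

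\begin{corollary}
Unless P$=$NP, the best ratio of a polynomial-time algorithm for MM$m$ with frequency two is $3/2$ for $m=2$, and $2$ for every $m\ge3$.
\end{corollary}

\section{Higher Frequencies on Two Machines}
\label{sec:higher}

The usual way to limit the number of occurrences in a reduction is to replace a variable by a chain of copies. With target makespan $1$, this works for jobs of length $1$, because separating two such jobs is the only way to avoid load $2$. It fails for short jobs. A scenario with lengths $1,\frac12,\frac12$ puts its two short jobs together if the makespan is $1$, but not if the makespan is allowed to be $3/2$. We therefore copy only jobs of length $1$, and we control the short jobs by gadgets.

\subsection{A Reduction from Promise Constraint Satisfaction}

A \emph{gadget} $G$ is an instance of MM2 with lengths in $(0,1]$. Its jobs $t_1,\dots,t_r$ of length $1$ are its \emph{terminals}, and the other jobs are \emph{inner} jobs. The machines are again called $+1$ and $-1$. The \emph{pattern} of an assignment is its restriction to the terminals. Fix $\rho\in(1,2]$. Let $A(G)\subseteq\{\pm1\}^r$ be the set of patterns of assignments with makespan at most $1$, and let $B(G)$ be the set of patterns of assignments with makespan less than $\rho$. Both sets are closed under negation.

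A finite family ${\cal G}$ of gadgets defines a \emph{promise constraint satisfaction problem}. Its input is a set of $\pm1$ variables and a list of constraints. A constraint names a gadget $G\in{\cal G}$ and a variable for each terminal of $G$. In a yes-instance, the variables can be set so that each constraint gets a pattern in its set $A(G)$. In a no-instance, they cannot even be set so that each constraint gets a pattern in its set $B(G)$.

A function $f:\{\pm1\}^n\to\{\pm1\}$ is a \emph{polymorphism} if, for every $G\in{\cal G}$ and every matrix with $n$ columns from $A(G)$, applying $f$ to each row gives a pattern in $B(G)$. For a map $\pi:[n]\to[n']$, the function $f^\pi(y)=f(y_{\pi(1)},\dots,y_{\pi(n)})$ is then a polymorphism too. We use the following special case of a theorem of Banakh and Kozik, which rests on the smooth version of {\sc Label Cover} due to Khot~\cite{Khot}.

\begin{theorem}[{\cite[Theorem 3.1]{BanakhKozik}}]\label{thm:BK}
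Suppose that there are a constant $K$ and, for each polymorphism $f$, a nonempty set $I(f)$ of at most $K$ coordinates, such that $\pi(I(f))\cap I(f^\pi)\neq\emptyset$ whenever $\pi$ is injective on $I(f)$. Then it is NP-hard to distinguish yes-instances from no-instances.
\end{theorem}

Let $G_0$ be the gadget with two terminals, which form its only scenario. If $G_0\in{\cal G}$, then every polymorphism is \emph{odd}, that is, $f(-x)=-f(x)$. A \emph{certificate} of $f$ is a set of coordinates that can be given values in such a way that $f$ becomes constant.

\begin{lemma}\label{lem:reduction}
Let $\Delta\ge3$, and let ${\cal G}$ be a finite family of gadgets that contains $G_0$ and whose inner jobs have frequency at most $\Delta$. Suppose that, for some constant $K$, every polymorphism has a certificate of size at most $K$. Then it is NP-hard to distinguish $\OPT\le1$ from $\OPT\ge\rho$ for MM2 with frequency $\Delta$.
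\end{lemma}
\begin{proof}
A certificate of an odd function can be used to force either value. Hence any two certificates of an odd function intersect, and in particular none is empty. Let $I(f)$ be a certificate of $f$ of size at most $K$. If $\pi$ is injective on $I(f)$, then $\pi(I(f))$ is a certificate of $f^\pi$, and so it meets $I(f^\pi)$. By Theorem~\ref{thm:BK}, the promise problem is NP-hard.

Given an instance of it, we take a fresh copy of the named gadget for each constraint. We replace each terminal by a separate job of length $1$ in every scenario that contains it, and we label these jobs with the variable of the terminal. If $t^1,\dots,t^s$ are all the jobs with a given label, we add jobs $u^1,\dots,u^{s-1}$ of length $1$ and the scenarios $\{t^i,u^i\}$ and $\{u^i,t^{i+1}\}$ for $i<s$. Jobs of length $1$ now have frequency at most three.

A yes-instance gives an assignment of makespan at most $1$. Conversely, in an assignment of makespan less than $\rho\le2$, all jobs with the same label are on the same machine. This defines values for the variables under which every constraint gets a pattern in its set $B(G)$.
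\end{proof}

\subsection{Frequency Three}

Aharoni et al.~\cite[Theorem 5.1]{AHHS} showed that there are three graphs $H_1,H_2,H_3$ of maximum degree two, on a common finite vertex set $V$, that have no \emph{cooperative coloring}. This means that $V$ is not a union $V_1\cup V_2\cup V_3$ with each $V_b$ independent in $H_b$. We turn these graphs into a gadget. Below, $\maj$ denotes the majority of an odd number of signs. It is applied to vectors coordinate by coordinate.

\begin{theorem}\label{thm:hard3}
It is NP-hard to approximate MM2 with frequency three within a ratio smaller than $5/3$.
\end{theorem}
\begin{proof}
Let $\rho=5/3$. The gadget $G$ has terminals $t_0,t_1,t_2,t_3$. For each $v\in V$ it has a job $u_v$ of length $2/3$, jobs $g_{v1},g_{v2},g_{v3}$ of length $1/3$, and the scenarios $\{t_0,u_v\}$ and $\{u_v,g_{v1},g_{v2},g_{v3}\}$. For each edge $vv'$ of $H_b$ it has the scenario $\{t_b,g_{vb},g_{v'b}\}$. Inner jobs have frequency at most three, and every scenario has total length $5/3$.

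Every pattern $(a_0,a_1,a_2,a_3)$ with $a_0=-\maj(a_1,a_2,a_3)$ is in $A(G)$: put each $u_v$ on machine $-a_0$ and each $g_{vb}$ on machine $-a_b$. On the other hand, the pattern $(1,1,1,1)$ is not in $B(G)$. For suppose that it extends to an assignment in which every scenario uses both machines. Then every $u_v$ is on machine $-1$, and the sets $V_b=\{v: g_{vb}\text{ is on machine }{+1}\}$ form a cooperative coloring.

Let $f$ be a polymorphism for $\{G_0,G\}$. If $f(x)=f(y)=f(z)=1$, then $f(-\maj(x,y,z))=-1$ by the above, and so $f(\maj(x,y,z))=1$. A set of Boolean vectors that is closed under $\maj$ is the solution set of a 2-CNF formula~\cite{Schaefer}. Since $f$ is not constant, some clause of the formula for $f^{-1}(1)$ can be falsified. Its variables form a certificate of size at most two, and Lemma~\ref{lem:reduction} applies.
\end{proof}

\subsection{Frequency Five}

Fix a power of two $N\ge2$, and let $\rho=2-1/N$. We use two gadgets besides $G_0$. The first ensures that a polymorphism without a small certificate can simulate a large majority vote. The second rules out such a vote.

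The gadget $G_1$ has terminals $t_1,\dots,t_4$ and a $5\times4$ array of jobs $g_{ab}$ of length $1/2$. Each of the five rows is a scenario. For each column $b$ and all $a<a'$ there is a scenario $\{t_b,g_{ab},g_{a'b}\}$. The inner jobs have frequency five.

Following the literature on threshold logic~\cite{Muroga}, we call $f$ \emph{completely monotonic} if there are no $x,y,x',y'$ with $x-y=x'-y'$, $f(x)>f(y)$ and $f(x')<f(y')$.

\begin{lemma}\label{lem:cm}
Every polymorphism for $\{G_0,G_1\}$ is completely monotonic.
\end{lemma}
\begin{proof}
Each pattern with sum zero is in $A(G_1)$, as we see by putting column $b$ on the machine that does not hold $t_b$. The pattern $(1,1,1,1)$ is not in $B(G_1)$. Indeed, to avoid load $2$, each of the four columns may have at most one job on machine $+1$, and then one of the five rows lies entirely on machine $-1$. If $x,y,x',y'$ violated the definition, then $x,-y,-x',y'$ would be four vectors with sum zero on which $f$ equals $1$. This is impossible for a polymorphism.
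\end{proof}

The next lemma is proved in the appendix. Banakh and Kozik~\cite{BanakhKozik} obtain an alternative of a similar kind for linear threshold functions, but here we have no weights to work with.

\begin{lemma}\label{lem:majority}
Let $f:\{\pm1\}^n\to\{\pm1\}$ be odd and completely monotonic, and let $M\ge3$ be odd. If $f$ has no certificate of size at most $2(M^2+M+1)$, then there are a map $\pi:[n]\to[M]$ and signs $s_1,\dots,s_n$ such that
\[
f(s_1y_{\pi(1)},\dots,s_ny_{\pi(n)})=\maj(y_1,\dots,y_M)\qquad\text{for all }y\in\{\pm1\}^M .
\]
\end{lemma}

We come to the main construction. It is a gadget in which a majority vote among optimal assignments, taken on the terminals only, forces a load of almost $2$.

\begin{lemma}\label{lem:locks}
There are a gadget $G_2$, an odd number $M\ge3$, and patterns $a^1,\dots,a^M\in A(G_2)$ such that $\maj(a^1,\dots,a^M)\notin B(G_2)$. The inner jobs of $G_2$ have frequency at most five, and all lengths are powers of two.
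\end{lemma}
\begin{proof}
We start with a \emph{root scenario} of $2N-1$ jobs of length $1/N$, and attach a \emph{lock} to each of these jobs. The lock of a job $h$ of length $1/(2s)$, where $s\ge1$ is a power of two, consists of a $4\times3$ array of new jobs $g_{ab}$ of length $1/(2s)$ and the following scenarios.
\begin{itemize}
\item For each row $a$, a \emph{row scenario} contains $h,g_{a1},g_{a2},g_{a3}$ and $2s-2$ new jobs of length $1/s$.
\item For each column $b$ and all $a<a'$, a \emph{column scenario} contains $g_{ab},g_{a'b}$ and $2s-1$ new jobs of length $1/s$.
\end{itemize}
Each of these scenarios has total length $2$. We call its new jobs of length $1/s$ its \emph{helpers}. Different scenarios have different helpers. If $s=1$, the helpers are terminals. Otherwise every helper receives a lock of its own. The lengths double at each step, so the construction is finite. An array job is in one row scenario and three column scenarios. A job with a lock is in the scenario that introduced it and in the four row scenarios of its lock.

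\smallskip\noindent{\em A random assignment of makespan $1$.}
Put $N$ jobs of the root scenario on machine $+1$ and the other $N-1$ on machine $-1$. Here and below, a subset of prescribed size is chosen uniformly at random, and all choices use fresh randomness. Suppose that a job $h$ of length $1/(2s)$ with a lock has been put on machine $\xi$. Let $\eta=1/8$ if $s\ge2$, and $\eta=0$ if $s=1$.
\begin{itemize}
\item With probability $1-\eta$, put one of the three columns, and $s-1$ helpers of each row scenario, on machine $\xi$.
\item With probability $\eta$, put all three columns, and $s-2$ helpers of each row scenario, on machine $\xi$.
\end{itemize}
The other array jobs and row helpers go to machine $-\xi$. In each column scenario, put $s-1$ helpers on the machine of the column and $s$ helpers on the other machine. Every row scenario and every column scenario now has load exactly $1$ on both machines. We continue in the same way with the locks of the helpers.

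Let $\mu(j)$ be the expected value of the machine of job $j$. A job of the root scenario has $\mu(j)=1/(2N-1)>0$. In the lock of $h$, an array job $g$, a row helper $j$ (which exists only if $s\ge2$) and a column helper $j'$ have
\begin{equation}\label{eq:means}
\mu(g)=-\frac{1-4\eta}{3}\,\mu(h),\qquad
\mu(j)=-\frac{\eta}{s-1}\,\mu(h),\qquad
\mu(j')=-\frac{\mu(g)}{2s-1}.
\end{equation}
So $\mu$ is nowhere zero. Let $\sigma(j)$ be the sign of $\mu(j)$. By~\eqref{eq:means}, the row helpers in the lock of $h$ have sign $-\sigma(h)$, and the column helpers have sign $\sigma(h)$.

All probabilities are rational, so the random pattern is uniformly distributed over a finite list of patterns from $A(G_2)$, with repetitions. Take two copies of this list and one more pattern from $A(G_2)$. This gives patterns $a^1,\dots,a^M$, with $M$ odd, whose majority at each terminal $t$ is $\sigma(t)$.

\smallskip\noindent{\em The majority pattern is not in $B(G_2)$.}
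Take any assignment of makespan less than $2$ in which each terminal $t$ is on machine $\sigma(t)$. We show that each job $h$ with a lock is on machine $\sigma(h)$, by induction from longer to shorter jobs. The helpers in the lock of $h$ are terminals or longer jobs with locks. So the column helpers are on machine $\sigma(h)$, and the row helpers are on machine $-\sigma(h)$.

No column scenario lies entirely on one machine. Hence each column has at most one job on machine $\sigma(h)$. There are three columns and four rows, so some row of the array lies entirely on machine $-\sigma(h)$, as do its helpers. The only remaining job of that row scenario is $h$, which must therefore be on machine $\sigma(h)$.

In particular, the whole root scenario is on machine $+1$, and the makespan is at least $(2N-1)/N=\rho$.
\end{proof}

\begin{theorem}\label{thm:hard5}
For every $\varepsilon>0$, it is NP-hard to approximate MM2 with frequency five within ratio $2-\varepsilon$, even if all lengths are powers of two.
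\end{theorem}
\begin{proof}
Choose $N>1/\varepsilon$, and take $G_2$ and $a^1,\dots,a^M$ from Lemma~\ref{lem:locks}. Let $f$ be a polymorphism for $\{G_0,G_1,G_2\}$. It is odd, and by Lemma~\ref{lem:cm} it is completely monotonic. Suppose that it has no certificate of size at most $2(M^2+M+1)$, and take $\pi$ and $s_1,\dots,s_n$ from Lemma~\ref{lem:majority}. The matrix whose $i$th column is $s_ia^{\pi(i)}$ has all its columns in $A(G_2)$. Applying $f$ to its rows gives $\maj(a^1,\dots,a^M)\notin B(G_2)$, a contradiction. By Lemma~\ref{lem:reduction}, it is therefore NP-hard to distinguish $\OPT\le1$ from $\OPT\ge2-1/N$.
\end{proof}

Unequal lengths are essential here. For unit jobs of frequency $\Delta$, the algorithm of Beck and Fiala~\cite{BeckFiala} makes the two loads of every scenario differ by at most $2\Delta-1$, which gives makespan at most $\OPT+\Delta-1$. Makespan at most $2\,\OPT-1$ is also attainable. The reason is that an optimal assignment splits the scenarios with $2\,\OPT$ jobs evenly, and a hypergraph that can be split evenly can be properly $2$-colored in polynomial time~\cite{AGH}. The better of the two assignments has ratio at most $2-1/\Delta$.

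\section{Epilogue}

On two machines, and assuming P$\neq$NP, the infimum of the ratios attainable in polynomial time is $1$ for frequency one, $3/2$ for frequency two, and $2$ for frequency five or more. For frequencies three and four we have shown only that it lies between $5/3$ and $2$. A lock uses four scenarios to fix the machine of a job and a fifth to pass the effect on, so Theorem~\ref{thm:hard5} would need a different gadget to reach frequency four. It would already be interesting to know whether the trivial ratio can be beaten for frequency three.

Two further questions concern frequency two. Our two-machine algorithm calls the even cycle algorithm, which is far from elementary. Is there a simple algorithm with the same guarantee? Finally, Feuerstein et al.~\cite{FeuersteinEA} also minimize the sum of the makespans of the scenarios. What is the best ratio for that objective when every job is in at most two scenarios?

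\begin{thebibliography}{99}

\bibitem{AHHS}
R.~Aharoni, R.~Holzman, D.~Howard, and P.~Spr\"ussel.
Cooperative colorings and independent systems of representatives.
{\em Electron. J. Combin.}, 22(2):P2.27, 2015.

\bibitem{AGH}
P.~Austrin, V.~Guruswami, and J.~H{\aa}stad.
$(2+\varepsilon)$-Sat is NP-hard.
{\em SIAM J. Comput.}, 46(5):1554--1573, 2017.

\bibitem{BanakhKozik}
D.~Banakh and M.~Kozik.
Injective hardness condition for PCSPs.
In {\em Proc. LICS}, 2024. arXiv:2405.10774.

\bibitem{BeckFiala}
J.~Beck and T.~Fiala.
``Integer-making'' theorems.
{\em Discrete Appl. Math.}, 3(1):1--8, 1981.

\bibitem{BosmanEA}
T.~Bosman, M.~van Ee, E.~Ergen, C.~Imreh, A.~Marchetti-Spaccamela, M.~Skutella, and L.~Stougie.
Total completion time scheduling under scenarios.
{\em Theory Comput. Syst.}, 69:33, 2025.

\bibitem{ChekuriKhanna}
C.~Chekuri and S.~Khanna.
On multidimensional packing problems.
{\em SIAM J. Comput.}, 33(4):837--851, 2004.

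\bibitem{CorreaGoemans}
J.~R. Correa and M.~X. Goemans.
Improved bounds on nonblocking 3-stage Clos networks.
{\em SIAM J. Comput.}, 37(3):870--894, 2007.

\bibitem{Ergen}
E.~Ergen.
Online makespan scheduling under scenarios.
In {\em Proc. ESA}, 2025. arXiv:2507.04016.

\bibitem{FeigeSingh}
U.~Feige and M.~Singh.
Edge coloring and decompositions of weighted graphs.
In {\em Proc. ESA}, 2008.

\bibitem{FerreiraEA}
M.~Ferreira, N.~Atre, J.~Sherry, M.~Dinitz, and J.~L. Sobrinho.
Minimum congestion routing of unsplittable flows in data-center networks.
arXiv:2505.03908, 2025.

\bibitem{FeuersteinEA}
E.~Feuerstein, A.~Marchetti-Spaccamela, F.~Schalekamp, R.~Sitters, S.~van der Ster, L.~Stougie, and A.~van Zuylen.
Scheduling over scenarios on two machines. arXiv:1404.4766, 2014.
Journal version: Minimizing worst-case and average-case makespan over scenarios.
{\em J. Sched.}, 20(6):545--555, 2017.

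\bibitem{GajjalaKhan}
R.~Gajjala and A.~Khan.
Asymptotically optimal weighted edge colorings via local bin packing.
arXiv:2611.03190, 2026.

\bibitem{GareyJohnson}
M.~R. Garey and D.~S. Johnson.
{\em Computers and Intractability}. Freeman, 1979.

\bibitem{HochbaumShmoys}
D.~S. Hochbaum and D.~B. Shmoys.
Using dual approximation algorithms for scheduling problems: theoretical and practical results.
{\em J. ACM}, 34(1):144--162, 1987.

\bibitem{Holyer}
I.~Holyer.
The NP-completeness of edge-coloring.
{\em SIAM J. Comput.}, 10(4):718--720, 1981.

\bibitem{Khot}
S.~Khot.
Hardness results for coloring 3-colorable 3-uniform hypergraphs.
In {\em Proc. FOCS}, 2002.

\bibitem{Kullmann}
O.~Kullmann.
Polynomial time SAT decision for complementation-invariant clause-sets, and sign-non-singular matrices.
In {\em Proc. SAT}, 2007.

\bibitem{LevenGalil}
D.~Leven and Z.~Galil.
NP completeness of finding the chromatic index of regular graphs.
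{\em J. Algorithms}, 4(1):35--44, 1983.

\bibitem{McCuaig}
W.~McCuaig.
P\'olya's permanent problem.
{\em Electron. J. Combin.}, 11(1):R79, 2004.

\bibitem{MelenTurner}
R.~Melen and J.~S. Turner.
Nonblocking multirate networks.
{\em SIAM J. Comput.}, 18(2):301--313, 1989.

\bibitem{Muroga}
S.~Muroga.
{\em Threshold Logic and Its Applications}. Wiley, 1971.

\bibitem{RST}
N.~Robertson, P.~D. Seymour, and R.~Thomas.
Permanents, Pfaffian orientations, and even directed circuits.
{\em Ann. of Math.}, 150(3):929--975, 1999.

\bibitem{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In {\em Proc. STOC}, 1978.

\bibitem{Seymour}
P.~D. Seymour.
On the two-colouring of hypergraphs.
{\em Quart. J. Math. Oxford}, 25:303--312, 1974.

\end{thebibliography}

\appendix
\section{Deferred Proofs}

\noindent{\bf Theorem~\ref{thm:hard2}.}
{\em It is NP-hard to approximate MM2 with frequency two within a ratio smaller than $3/2$, even if all lengths are $1$ or $2$ and all scenarios have at most three jobs.}

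\begin{proof}
{\sc Set Splitting} asks for a proper $2$-coloring of a hypergraph, and it is NP-complete for edges of size three~\cite{GareyJohnson}. For a vertex that lies in $d$ edges, we create jobs $t_1,\dots,t_d$ of length $2$ and jobs $o_1,\dots,o_d,l_1,\dots,l_d$ of length $1$. We add the scenarios $\{t_i,o_i,l_i\}$ for $i\le d$ and $\{l_i,t_{i+1}\}$ for $i<d$. These scenarios have makespan at most $2$ if and only if all $t_i$ are on one machine and all $o_i$ and $l_i$ are on the other.

Job $o_i$ stands for the $i$th occurrence of the vertex. For each edge we add the scenario formed by its three occurrences. Every job is then in at most two scenarios. Assignments of makespan at most $2$ correspond to proper $2$-colorings, and every other assignment has makespan at least $3$.
\end{proof}

\noindent{\bf Lemma~\ref{lem:majority}.}
{\em Let $f:\{\pm1\}^n\to\{\pm1\}$ be odd and completely monotonic, and let $M\ge3$ be odd. If $f$ has no certificate of size at most $2(M^2+M+1)$, then there are a map $\pi:[n]\to[M]$ and signs $s_1,\dots,s_n$ such that $f(s_1y_{\pi(1)},\dots,s_ny_{\pi(n)})=\maj(y_1,\dots,y_M)$ for all $y\in\{\pm1\}^M$.}

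\begin{proof}
We write $e_i$ for the $i$th unit vector and $\one_X$ for the indicator vector of a set $X$. For $v\in\{-1,0,1\}^n$, consider the pairs $x,y\in\{\pm1\}^n$ with $x-y=2v$. Write $v\succ0$ if $f(x)>f(y)$ for some such pair, and $v\succeq0$ if $f(x)\ge f(y)$ for all such pairs. We have the following rules.
\begin{itemize}
\item[(a)] By definition, $v\succeq0$ fails if and only if $-v\succ0$. By complete monotonicity, $v\succ0$ implies $v\succeq0$.
\item[(b)] If $v\succeq0$ and $v'\succeq0$ have disjoint supports, then $v+v'\succeq0$. To see this, change the two supports one after the other.
\item[(c)] If $v\in\{\pm1\}^n$, then $v\succeq0$ if and only if $f(v)=1$, because $f$ is odd.
\end{itemize}
The statement of the lemma is not affected by negating or permuting coordinates. By (a) we may thus assume that $e_i\succeq0$ for all $i$, so that $f$ is monotone. We may also assume that $c_i=\sum_xf(x)x_i$ is non-increasing in $i$. If $e_j-e_i\succ0$, then $c_j>c_i$ by (a). Hence $e_i-e_j\succeq0$ whenever $i<j$. This gives one more rule.
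\begin{itemize}
\item[(d)] Let $v\succ0$. If $v_i\le0$, then $v+e_i\succ0$. If $i<j$ and $v_i<v_j$, then $v+e_i-e_j\succ0$.
\end{itemize}
To prove (d), take $x,y$ with $x-y=2v$, $f(x)=1$ and $f(y)=-1$. In the first case $x_i=-1$ or $y_i=1$, and we negate one such entry. In the second case $(x_i,x_j)=(-1,1)$ or $(y_i,y_j)=(1,-1)$, and we exchange the two entries in one such vector. Neither operation changes $f(x)$ or $f(y)$.

\smallskip\noindent{\em Step 1: balancing the first coordinates.}
Let $K=2(M^2+M+1)$. Since $[n]$ is a certificate, $n>K$. Let $z$ be the vector that is $1$ on $[K]$ and $-1$ elsewhere. As $f$ is monotone and $[K]$ is not a certificate, $f(z)=-1$. Let $O$ and $E$ be the sets of odd and even numbers in $[K]$, and define
\[
w^t=\one_O-\one_E-\one_{\{K+1,\dots,t\}}\qquad(K\le t\le n).
\]
By (b), $w^K\succeq0$. We have $w^n\le z$ in every coordinate, so $f(w^n)=-1$, and $w^n\succeq0$ fails by (c). Hence there is a $d>K$ such that $w^{d-1}\succeq0$ holds and $w^d\succeq0$ fails. The vector $w=w^{d-1}$ has support $[d-1]$, and by (a),
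\begin{equation}\label{eq:w}
w\succeq0\qquad\text{and}\qquad e_d-w\succeq0 .
\end{equation}
Let $R=\{d,\dots,n\}$. By (b) and (c), $f(w+\one_R)=1$. Since $(w+\one_R)-z=2(\one_R-\one_E)$, we get $\one_R-\one_E\succ0$.

\smallskip\noindent{\em Step 2: dividing the other coordinates.}
Divide $R\setminus\{d\}$ into its residue classes $C_1,\dots,C_M$ modulo $M$. For $a\neq b$, there is an element of $C_b$ between any two consecutive elements of $C_a$. So we can map the elements of $C_a$ other than the first injectively to smaller elements of $C_b$. We call this map the \emph{shift} from $C_a$ to $C_b$. We claim that
\begin{equation}\label{eq:class}
\one_{C_b}-\one_X\succ0\qquad\text{for every $b$ and every $X\subseteq R\setminus C_b$ with $|X|\le M$.}
\end{equation}

Divide $E$ into a single element $i_0$ and sets $E_1,\dots,E_M$ of size $M+1$. We know that $e_{i_0}-e_d\succeq0$. If $\one_{E_a}-\one_{C_a}\succeq0$ held for all $a$, then (b) would give $\one_E-\one_R\succeq0$, contrary to Step 1. So $\one_{C_a}-\one_{E_a}\succ0$ for some $a$. The class $C_a$ is not empty, because $\one_{E_a}\succeq0$.

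We now transform this vector by rule (d). If $b\ne a$, we cancel the entry $1$ at the first element of $C_a$ against an entry $-1$ in $E_a$. We then move the other entries $1$ along the shift from $C_a$ to $C_b$, and raise the remaining entries in $C_b$ to $1$. Whether or not $b=a$, we now have $\one_{C_b}-\one_{E'}\succ0$ for a set $E'\subseteq E$ with $|E'|\ge M$. Finally, we move $|X|$ of the entries $-1$ from $E'$ to $X$, and raise the others to $0$. This proves~\eqref{eq:class}.

\smallskip\noindent{\em Step 3: the majority vote.}
For $y\in\{\pm1\}^M$, let
\[
\Phi(y)=y_1(e_d-w)+\sum_{b=1}^My_b\one_{C_b}.
\]
The $i$th coordinate of $\Phi(y)$ has the form $s_iy_{\pi(i)}$, with $s_i$ and $\pi(i)$ independent of $y$. Since $f$ is odd, it remains to show that $f(\Phi(y))=1$ whenever $\maj(y_1,\dots,y_M)=1$.

Call a class $C_a$ positive or negative according to the sign of $y_a$. Match the negative classes to distinct positive classes. This leaves some positive class $C_b$ unmatched. Let $X$ consist of the first element of each nonempty negative class, together with $d$ if $y_1=-1$. Then $|X|\le(M-1)/2+1\le M$. The vector $\Phi(y)$ is the sum of the following vectors, whose supports are disjoint:
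\begin{itemize}
\item $e_d-w$ if $y_1=1$, or $w$ if $y_1=-1$;
\item $\one_{C_b}-\one_X$;
\item $e_i-e_j$ for each $j\notin X$ in a negative class, where $i<j$ is the shift of $j$ to the matched positive class;
\item $e_i$ for each remaining element $i$ of a positive class.
\end{itemize}
By~\eqref{eq:w}, \eqref{eq:class} and the ordering of the coordinates, each of these vectors is $\succeq0$. Rules (b) and (c) give $f(\Phi(y))=1$.
\end{proof}

\end{document}
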